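# Averaging group solutions in multistage mixed-integer stochastic programming with Lipschitz recourse: upper bounds and sharp scenario complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Group subproblems bound a multistage stochastic program from below, and the best of their first-stage solutions bounds it from above. With many continuous variables, this upper bound can remain poor even when a group holds half of the scenarios. We repair it by averaging the group solutions that behave alike on some reference scenarios. We consider $H$-stage mixed-integer convex programs with at most $p$ binary variables per stage. The continuous states lie in a Euclidean unit ball of any dimension, costs are Lipschitz in the incoming continuous state, and cost-to-go functions are bounded. For fixed $H$, groups of $O(p^{H-1}\varepsilon^{-(H^2-1)})$ scenarios bring the two bounds within $\varepsilon$, and in the worst case no grouping can use groups of smaller order. We also prove that $\Theta(p^{H-1}\varepsilon^{-(H^2-H+1)})$ scenarios are necessary and sufficient, in the worst case, for an arbitrary algorithm to estimate the optimal value within $\varepsilon$. For two stages this is $\Theta(p/\varepsilon^3)$. A single binary variable in the last stage thus makes the exponent of $1/\varepsilon$ quadratic in $H$, whereas it is linear for convex programs.

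**Keywords** Multistage stochastic programming · Group subproblems · Integer recourse · Reference scenarios · Sample complexity · Bounds

## 1 Introduction

When a scenario tree is too large, its optimal value can be bracketed by solving programs on small groups of scenarios. Birge [5] used pairs, and Sandıkçı, Kong and Schaefer [20] used groups of any size in the two-stage case. Maggioni, Allevi and Bertocchi [14] treated multistage mixed-integer programs, with $R$ reference scenarios and $k$ free scenarios in each group. Their lower bound $MEGSO(k,R)$ averages the optimal values of the groups. Their upper bound $MEGS(k,R)$ is the true cost of the best first-stage group solution. Their algorithm enlarges the groups until the two bounds are close. Other groupings are studied in [4,15,19,21], and [16] is a recent survey.

Monotonicity does not say when such an algorithm will stop. Sampling theory gives estimates that grow with the number $d$ of continuous variables [1,24]. For general Lipschitz objectives on a Euclidean ball this growth is unavoidable, since Cheng, Zheng, Molinaro and Basu [9] show that order $d/\varepsilon^2$ samples are needed. For convex programs the dimension can be removed, in two stages [23] and in several stages, where the exponent of $1/\varepsilon$ is linear in $H$ [13]. Integer recourse destroys the convexity on which these results rest. To our knowledge, no dimension-free bound on the number of scenarios was available for it.

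This paper treats integer recourse under the Lipschitz and boundedness assumptions (A1)–(A3) of Section 2. For fixed $H$, at most $p$ binary variables per stage and any number of continuous variables, we prove that:

1. groups of $O(p^{H-1}\varepsilon^{-(H^2-1)})$ scenarios give lower and upper bounds within $\varepsilon$ of each other, provided that selection is replaced by a suitable averaging (Theorem 3.1);
2. on some mixed-integer linear programs, every group of smaller order underestimates the optimal value by $\varepsilon$, however it is chosen and weighted (Theorem 4.1);
3. the worst-case number of scenarios needed to estimate the optimal value, by any method, is $\Theta(p^{H-1}\varepsilon^{-(H^2-H+1)})$ (Theorem 5.1).

For two stages and equal probabilities, the first result gives the rate $(p/k)^{1/3}$ for $MEGSO(k,R)$ itself. For more stages we use tree-shaped groups. The results improve on the dimension-dependent estimates when $d$ is large. They count scenarios, not arithmetic operations.

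Several tools are borrowed. Conditioning on a few variables to reduce dependence is the idea of correlation rounding [17]. Bounding a selection bias by information is due to [18], and a chained version to [3]. That one-sided increments can save a factor $1/\varepsilon$ was shown for convex problems in [8]. Our hard instances use the code-based convex functions of Feldman [10]. We also use stability [7,23], multilevel estimation [11,22] and recursive regularization [2]. Bagging of optimal values, rather than solutions, is studied in [12].

Section 2 fixes the notation, and Section 3 constructs the upper bounds. Section 4 shows that the group size is optimal. Section 5 determines the scenario complexity. Section 6 gives a procedure that solves only a few subproblems, and Section 7 concludes.

## 2 Preliminaries

Consider a finite scenario tree with $H\ge2$ stages and positive scenario probabilities $P$. A node $\ell$ at stage $t$ has *height* $j=H-t$, and $P_\ell$ is the conditional law of its children. The decision at $\ell$ is $y=(z,x)\in Z_t\times X_t$. Here $|Z_t|\le2^p$ with $p\ge1$, and $X_t$ is a compact convex subset of a Euclidean unit ball of any finite dimension.

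If the decision at the parent is $y^-=(z^-,x^-)$, the stage cost is $c_\ell(y^-,y)\in\mathbb R\cup\{+\infty\}$. Infinite values express constraints. Continuous variables that are not passed to the next stage have been minimized out. Put

$$
V_\ell(y^-):=\min_y\{c_\ell(y^-,y)+U_\ell(y)\},\qquad U_\ell(y):=\sum_sP_\ell(s)V_s(y),
$$

with $U_\ell=0$ at the leaves. At the root $0$ there is no incoming decision, and we write

$$
F(y):=c_0(y)+U_0(y),\qquad RP:=\min_yF(y).
$$

We assume the following.

- **(A1)** For fixed $(z^-,z)$, the cost $c_\ell$ is lower semicontinuous and jointly convex in $(x^-,x)$. For every $y^-$, some $y$ has finite cost.
- **(A2)** $c_\ell((z^-,x^-),y)\le c_\ell((z^-,\tilde x^-),y)+\|x^--\tilde x^-\|$ at every node other than the root.
- **(A3)** $0\le V_\ell\le1$ at every node other than the root.

Other radii, Lipschitz constants and cost ranges reduce to these by scaling. Assumption (A2) holds when the continuous linking constraints may be violated at a bounded unit price. It makes $V_\ell$ and $U_\ell$ 1-Lipschitz in the continuous state, so it excludes discontinuous recourse functions. It does not make them convex.

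For a probability $Q$ on the scenarios, the *group subproblem* is the program with probabilities $Q$ on the subtree spanned by the support of $Q$. Denote its value by $v(Q)$. Restricting an optimal policy shows that, for every mixture,

$$
\sum_\alpha\lambda_\alpha v(Q_\alpha)\le v\Big(\sum_\alpha\lambda_\alpha Q_\alpha\Big).\tag{1}
$$

A *grouping* is a mixture equal to $P$. It gives a lower bound on $RP$, and $MEGSO(k,R)$ is of this form.

We use the grouping given by conditional sampling. Fix $b=(b_1,\dots,b_{H-1})$. A *sampled tree* $\omega$ at $\ell$ has a top vertex labelled $\ell$. Each vertex whose label $s$ has height $j\ge1$ has $b_j$ children, with labels drawn independently from $P_s$. Let $\nu_\ell$ be the law of $\omega$.

At the root, the empirical law $Q_\omega$ of the leaf labels has mean $P$. Hence the *Multistage Expected value of the Sampled Group Objective* satisfies

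$$
MESGO(b):=E\,v(Q_\omega)\le RP.
$$

For $H=2$ and equal probabilities we have

$$
MESGO(k)\le MEGSO(k,R).\tag{2}
$$

To see this, make $k$ independent draws and complete the non-reference draws, uniformly at random, to a set $\Psi$ of $k$ distinct free scenarios. By symmetry $\Psi$ is uniform. Moreover, $E[Q_\omega\mid\Psi]$ gives the reference scenarios their own probabilities and spreads the remaining mass evenly over $\Psi$. These are the weights of [14], so (2) follows from (1).

We use three standard facts about relative entropy $\mathrm{KL}$, besides the chain rule; see [6], also for the concentration inequalities used later. Conditioning on a variable with at most $e^K$ values raises the expected relative entropy by at most $K$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Finally, if $|\Delta|\le1$ and $0<\eta\le1$, then

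$$
E_{\mu'}\Delta\ge E_\mu\Delta-\eta E_\mu\Delta^2-\mathrm{KL}(\mu'\|\mu)/\eta.\tag{3}
$$

This follows from $E_{\mu'}f\le\mathrm{KL}(\mu'\|\mu)+\ln E_\mu e^f$ and $e^u\le1+u+u^2$ for $u\le1$.

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $H$.

## 3 Upper Bounds from Averaged Group Solutions

We first show that neither selecting one group solution nor averaging all of them is enough. The first example is of the type used in [23].

**Example 3.1** Take $H=2$ and an even number $S$ of equally likely scenarios. Let $x$ range over the simplex whose coordinates are indexed by the sets $B$ of $S/2$ scenarios. Put

$$
V_s(x)=\max_{B\ni s}x_B,\qquad c_0(x)=\sum_B\alpha_Bx_B,
$$

where the $\alpha_B$ are distinct, positive and sufficiently small. If $k+R\le S/2$, each group of [14] has a unique solution. It is a vertex whose set $B$ avoids the group. Every vertex has true cost at least $1/2$, so $MEGS(k,R)\ge1/2$. The barycentre, however, gives $RP\le\max_B\alpha_B+\binom S{S/2}^{-1}$.

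**Example 3.2** Let $x\in[-1,1]$, let $c_0=0$, and let $s=\pm1$ be equally likely. Put

$$
V_s(x)=\min_{z=\pm1}\big\{|x-z|/2+(1+sz)/4\big\}.
$$

Sampled groups of odd size have solutions $\pm1$, whose mean is $0$. But $F(0)=1/2$, while $RP\le1/4$.

### 3.1 An approximate Jensen inequality

**Lemma 3.1** *Let $\|x\|\le1$ be a random vector and $\mathcal G_0\subseteq\dots\subseteq\mathcal G_R$ a filtration. Then*

$$
\frac1R\sum_{i=0}^{R-1}E\big\|E[x\mid\mathcal G_{i+1}]-E[x\mid\mathcal G_i]\big\|\le R^{-1/2}.
$$

*Proof* The increments are orthogonal, so their second moments add up to at most 1. Apply the Cauchy–Schwarz inequality. □

The next lemma sorts decisions into classes within which averaging is almost harmless. Conditioning on a random map means conditioning on all the random choices that define it.

**Lemma 3.2** *Let $\ell$ have height $j$, and let $R\ge1$ be an integer. There is a random map $\phi$ on the decisions at $\ell$ with the following properties. Each realization takes at most $\exp(2pR^j)$ values, and $\phi(z,x)$ determines $z$. For any finitely valued random decision $y=(z,x)$ independent of $\phi$, put $\mathcal G=\sigma(\phi,\phi(y))$ and $\bar y=(z,E[x\mid\mathcal G])$. Then*

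$$
E\big(U_\ell(\bar y)-E[U_\ell(y)\mid\mathcal G]\big)_+\le j/\sqrt R.\tag{4}
$$

*If $j\ge1$ and $s\sim P_\ell$ is independent of $(y,\phi)$, then $\Delta:=V_s(y)-V_s(\bar y)$ satisfies*

$$
E\Delta^2\le E\Delta+2j/\sqrt R.\tag{5}
$$

*Proof* For $j=0$ take $\phi(y)=z$. Let $j\ge1$ and argue by induction. Draw independent triples $(s_i,\tau_i,\phi_i)$, $i=1,\dots,R$. Here $s_i\sim P_\ell$, the map $\phi_i$ is the one for node $s_i$, and $\tau_i$ is an independent uniform variable on $[0,1]$. Let $y_i'(y)$ be a fixed minimizer in the definition of $V_{s_i}(y)$, and put

$$
w_i(y):=\big(\mathbf 1\{V_{s_i}(y)\le\tau_i\},\ \phi_i(y_i'(y))\big).
$$

Draw $\rho$ uniformly from $\{0,\dots,R-1\}$ and define

$$
\phi(y):=(z,w_1(y),\dots,w_\rho(y)).
$$

This map is defined by $\rho$ and the first $\rho$ triples. Since $1+(R-1)R^{j-1}\le R^j$, induction shows that twice its number of values is at most $2^{(p+1)R^j}\le\exp(2pR^j)$.

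Write $s,\tau,\phi'$ and $y'=(z',x')$ for the objects with index $\rho+1$. Let $e=\mathbf 1\{V_s(y)\le\tau\}$, and put

$$
\mathcal H=\sigma(\mathcal G,s,\tau,e),\qquad\mathcal H'=\sigma(\mathcal H,\phi',\phi'(y')),\qquad\bar y'=(z',E[x'\mid\mathcal H']).
$$

Both $z$ and $z'$ are $\mathcal H'$-measurable. By (A2) and Jensen's inequality,

$$
\begin{aligned}
V_s(\bar y)&\le c_s(\bar y,\bar y')+U_s(\bar y')\\
&\le E[c_s(y,y')\mid\mathcal H']+\big\|E[x\mid\mathcal H']-E[x\mid\mathcal G]\big\|+U_s(\bar y').
\end{aligned}\tag{6}
$$

Since $V_s(y)=c_s(y,y')+U_s(y')$, this gives

$$
E[\Delta\mid\mathcal H']\ge-D,\tag{7}
$$

where

$$
D:=\big\|E[x\mid\mathcal H']-E[x\mid\mathcal G]\big\|+\big(U_s(\bar y')-E[U_s(y')\mid\mathcal H']\big)_+.
$$

The first term has mean at most $1/\sqrt R$ by Lemma 3.1. Given $\mathcal H$, the map $\phi'$ is independent of $y'$ and has the law belonging to node $s$. By induction the second term has mean at most $(j-1)/\sqrt R$. Thus $ED\le j/\sqrt R$, and conditioning (7) on $\mathcal G$ proves (4).

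To prove (5), multiply (7) by $e+V_s(\bar y)$, which is $\mathcal H'$-measurable and lies in $[0,2]$. Integrating over $\tau$ replaces $e$ by $1-V_s(y)$. Therefore

$$
E[(1-\Delta)\Delta]=E[(e+V_s(\bar y))\Delta]\ge-2ED.\qquad\square
$$

### 3.2 The averaged solutions and their properties

Fix an integer $m\ge1$ and assume

$$
R=16^m,\qquad b_j\ge2pR^{j+1/2}\quad(j=1,\dots,H-1).\tag{8}
$$

An *admissible pair* at $\ell$ is a finitely valued random pair $(\omega,Y)$ with three properties:

- The law of the tree $\omega$ has finite relative entropy $\kappa$ with respect to $\nu_\ell$.
- $Y$ assigns a decision to every vertex, with finite costs below the top.
- The joint law is invariant under permuting the children of any vertex, together with their subtrees.

The main example is a sampled tree at the root, with a solution of $v(Q_\omega)$ chosen as a function of $Q_\omega$. In that case $\kappa=0$.

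Let $y=(z,x)$ be the top decision. Let $C$ be the total cost below the top, averaged over the paths of $\omega$. The *reference subtree* of a vertex consists of that vertex and all vertices reached from it by always taking one of the first $R$ children. Its *signature* is the list of labels and integer decisions on this subtree. Write $\sigma_i$ for the signature of the $i$-th child of the top vertex.

Independently of $(\omega,Y)$, draw $\rho$ uniformly from $\{0,\dots,R-1\}$. Draw also independent maps $\phi_0,\dots,\phi_{m-1}$ from Lemma 3.2 at $\ell$, where $\phi_i$ has parameter $16^i$. Let $\Gamma$ consist of $\rho$, these maps, and the labels in $\sigma_1,\dots,\sigma_\rho$. Define, for decreasing $i$,

$$
W_m:=(\Gamma,z,\sigma_1,\dots,\sigma_\rho),\qquad W_i:=(\Gamma,\phi_i(y_{i+1}))\ \ (i<m),\qquad y_i:=(z,E[x\mid W_i]).\tag{9}
$$

At height $0$ we simply take $W_i=z$.

In the main example, $y_m$ averages the first-stage solutions of those groups that share the reference scenarios and take the same integer decisions on them. The decisions $y_{m-1},\dots,y_0$ are successively coarser averages. Unlike those of [14], our reference scenarios are random and carry the sampled weights.

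**Lemma 3.3** *Under (8), every admissible pair at a node $\ell$ of height $j$ satisfies*

$$
\min_{0\le i\le m}EU_\ell(y_i)\le EC+j(j+39)/\sqrt R+\kappa.
$$

*Proof* The case $j=0$ is trivial. Let $j\ge1$ and $\delta=R^{-1/2}=4^{-m}$. Let $(\omega',Y')$ be the part of the pair at child $\rho+1$. Denote its top label by $s$, its top decision by $y'=(z',x')$ and its average cost by $C'$. Put

$$
\Phi_i:=EU_\ell(y_i),\qquad\widehat\Phi_i:=EV_s(y_i).
$$

These two numbers can differ, because $s$ belongs to the group that produced $y_i$. We proceed in three steps.

(i) *The information about one child is small.* Let $\nu'$ be the law of the subtree at one child under $\nu_\ell$. Consider the subtrees at children $\rho+1,\dots,b_j$. By the chain rule, their law given $\Gamma$ has expected relative entropy at most $\kappa$ with respect to the product of copies of $\nu'$.

Given $\Gamma$, the variable $W_i$ takes at most $\exp(2p\,16^{ij})$ values. For $i<m$ this is Lemma 3.2. For $i=m$ it holds because $W_m$ records at most $1+(R-1)(1+R+\dots+R^{j-1})=R^j$ integer decisions.

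These subtrees are exchangeable given $W_i$, and there are at least $pR^{j+1/2}$ of them. Hence

$$
I_i:=E\,\mathrm{KL}\big(\mathrm{law}(\omega'\mid W_i)\,\|\,\nu'\big)\le\frac{\kappa+2p\,16^{ij}}{pR^{j+1/2}}\le\delta\Big(\frac\kappa R+2\cdot16^{i-m}\Big).\tag{10}
$$

(ii) *The finest average is good within the group.* Given $(W_m,s)$, the pair $(\omega',Y')$ is admissible at $s$. Its relative entropy has mean at most $I_m$. Apply the induction hypothesis to this conditional law, with fresh auxiliary randomness, and let $W'$ be the variable in (9) that attains the minimum. With $\mathcal H'=\sigma(W_m,s,W')$ and $\bar y'=(z',E[x'\mid\mathcal H'])$, we obtain

$$
EU_s(\bar y')\le EC'+(j-1)(j+38)\delta+I_m.
$$

Inequality (6) holds here with $\bar y=y_m$ and $\mathcal G=\sigma(W_m)$. The field $\mathcal H'$ is contained in the one generated by $W_m$, $\sigma_{\rho+1}$ and independent randomness. By Jensen's inequality and Lemma 3.1, the norm in (6) has mean at most $\delta$. By symmetry, $E[c_s(y,y')+C']=EC$. Using (10), we get

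$$
\widehat\Phi_m\le EC+\delta\big[(j-1)(j+38)+3+\kappa\big].\tag{11}
$$

(iii) *One of the averages is good outside the group.* For $i<m$ put $\eta_i=8^{i-m}$. The variable $W_i$ is a function of $W_{i+1}$, so the continuous part of $y_i$ is the conditional mean of that of $y_{i+1}$ given $W_i$. Moreover, given the other components of $\Gamma$, the decision $y_{i+1}$ is independent of $\phi_i$. Thus (5) applies to $y_{i+1}$ and $y_i$.

Conditionally on $W_{i+1}$, apply (3) to the function $s\mapsto V_s(y_{i+1})-V_s(y_i)$, with $\mu=P_\ell$ and $\mu'$ the conditional law of $s$. Taking expectations and using (5) gives

$$
\widehat\Phi_{i+1}-\widehat\Phi_i\ge(1-\eta_i)(\Phi_{i+1}-\Phi_i)-2j\eta_i4^{-i}-I_{i+1}/\eta_i.\tag{12}
$$

Here

$$
2j\eta_i4^{-i}=2j\delta\,2^{i-m},\qquad I_{i+1}/\eta_i\le\delta\big(\kappa2^{-m}8^{-i}+32\cdot2^{i-m}\big).
$$

The errors in (12) therefore add up to at most $\delta(2j+32+\kappa)$. Applying (3) with $\eta=\delta$ to $s\mapsto V_s(y_0)$ also gives $\widehat\Phi_0\ge\Phi_0-\delta(3+\kappa)$. Summing,

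$$
\widehat\Phi_m\ge\eta_0\Phi_0+\sum_{i=1}^{m-1}(\eta_i-\eta_{i-1})\Phi_i+(1-\eta_{m-1})\Phi_m-\delta(2j+35+2\kappa).
$$

The coefficients of the $\Phi_i$ are nonnegative and sum to one. Combine this with (11). Since $(j-1)(j+38)+2j+38=j(j+39)$ and $3\delta\le1$, the lemma follows. □

Apply (9) to the group solutions at the root. We define the *Multistage Expectation of the Averaged Group Solutions* as

$$
MEAGS(b,R):=\min_{0\le i\le m}EF(y_i).
$$

**Theorem 3.1** *Under (A1)–(A3) and (8),*

$$
MESGO(b)\le RP\le MEAGS(b,R)\le MESGO(b)+\frac{(H-1)(H+38)}{\sqrt R}.\tag{13}
$$

*In particular, groups of $O(p^{H-1}\varepsilon^{-(H^2-1)})$ scenarios give a gap of at most $\varepsilon\in(0,1]$.*

*Proof* Only the last inequality needs proof. Since $W_i$ determines $z$, Jensen's inequality gives $Ec_0(y_i)\le Ec_0(y)$. Add Lemma 3.3 with $\kappa=0$, and note that $E[c_0(y)+C]=MESGO(b)$. With equality in (8), a group has at most $\prod_jb_j=(2p)^{H-1}R^{(H^2-1)/2}$ scenarios. Take $R=\Theta(\varepsilon^{-2})$. □

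**Corollary 3.1** *Under (A1)–(A3) with $H=2$, every $k\ge1$ satisfies*

$$
RP-MESGO(k)\le202\,(p/k)^{1/3}.
$$

*For equally likely scenarios the same bound holds for $RP-MEGSO(k,R)$, with any reference set.*

*Proof* If $k<128p$, use the fact that the gap is at most 1. Otherwise apply (13) with the largest $m$ allowed by (8), for which $4^{-m}\le(128p/k)^{1/3}$. The last claim follows from (2). □

## 4 Limits of Scenario Grouping

We show that $p$ binary variables at the last stage can force many earlier continuous variables to be almost binary. In this section and the next, $R$ is a perfect square that is large in terms of $H$ alone. Put

$$
r=H-1,\qquad\gamma=R^{-1/2},\qquad d_j=pR^j\quad(j=1,\dots,r).
$$

A *code* $\mathcal C_j$ is a subset of $\{\pm d_j^{-1/2}\}^{d_j}$ whose distinct elements have inner products at most $1/2$. By Hoeffding's inequality, a maximal code has at least $e^{d_j/8}$ elements.

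At every node of height $j\ge1$, the decision includes a vector $a_j\in\operatorname{conv}\mathcal C_j$. For such a vector $a$, put $u=\sqrt{d_j}\,a$ and let $\theta(a)$ be the mean of the numbers $1-|u_i|$. Let $w(a)$ be a codeword maximizing $\langle w,a\rangle$. Since $u_i^2\ge2|u_i|-1$,

$$
\langle w(a),a\rangle\ge\|a\|^2\ge1-2\theta(a).\tag{14}
$$

Each $a_j$ undergoes the following *test*, which starts from the vector $u$. At each later stage, one of $R$ equal blocks of the current vector is drawn uniformly. The decision maker replaces the current vector by a copy of that block, with entries of her choice in $[-1,1]$. She pays $\gamma$ times the mean absolute difference between block and copy.

At the last stage the block has $p$ entries, and the copy must lie in $\{\pm1\}^p$. This last step is carried out for only one of the $r$ tests, drawn uniformly at that stage. All draws are independent. Each scenario therefore has only $p$ binary variables. A continuous copy of length $d$ is stored in the state after division by $\sqrt d$.

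**Lemma 4.1** *Each payment is 1-Lipschitz in the incoming state. Under any policy, the expected payment of test $j$ is at least $(\gamma/r)E\theta(a_j)$. If $a_j$ is a codeword, the payment can be made zero in every scenario.*

*Proof* For a current vector of length $d$, the Lipschitz constant is at most $\gamma(R/d)\sqrt{d/R}\sqrt d=1$.

The mean of $1-|u_i|$ is preserved in expectation when a block is drawn. It changes by at most the mean absolute difference when the block is copied, and it vanishes on a binary vector. Each step is paid with probability at least $1/r$, so summing over the steps proves the second claim. Exact copies prove the third. □

In the instances below, a state consists of at most $2r$ vectors of norm at most 1. All costs are nonnegative and polyhedral, with values and Lipschitz constants $O(1)$. After states and costs are scaled by constants depending only on $H$, the instances are mixed-integer linear programs satisfying (A1)–(A3). They may have exponentially many constraints. We compute before scaling.

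**Theorem 4.1** *For every $H\ge2$ there are $c_H,\varepsilon_H>0$ with the following property. For all $p\ge1$ and $0<\varepsilon\le\varepsilon_H$, there is a mixed-integer linear program satisfying (A1)–(A3), with binary variables only in the last stage, such that*

$$
v(Q)\le RP-\varepsilon
$$

*for every probability $Q$ supported on at most $c_Hp^{H-1}\varepsilon^{-(H^2-1)}$ scenarios.*

*Proof* Put $q=2r\sqrt R$, $n_j=\lfloor d_j/24\rfloor$ and $N_j=2qn_j$. Split $\{1,\dots,N_j\}$ into $q$ cells of size $2n_j$. Consider all sets $B$ that consist of half of one cell. There are at most $q4^{n_j}\le e^{d_j/8}$ of them, so they can index the words $w_B$ of a code $\mathcal C_j$.

After $a_j$ is chosen, an independent uniform index $i\le N_j$ is drawn. In addition to the test payments, we charge

$$
\max_{B\ni i}\big(2\langle w_B,a_j\rangle-1\big)_+.
$$

For $a_j=w_B$ this equals $\mathbf 1\{i\in B\}$, whose mean is $1/(2q)$. By (14) and Lemma 4.1, any choice of $a_j$ has expected cost at least

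$$
E\Big[\frac\gamma r\theta(a_j)+\frac{1-4\theta(a_j)}{2q}\Big]=\frac1{2q}.
$$

Hence $RP=r/(2q)$.

Now fix $Q$ and a node of height $j$ in its subtree. Let $\mu$ be the conditional law of the next index. Call $i$ *heavy* if $\mu(i)\ge4/N_j$, and *light* otherwise. Let $h$ be the total heavy mass, and put $\beta=\min_B\mu(B)$.

A cell with $n'$ heavy indices has light mass at least $2\beta(1-n'/n_j)$. For $n'\le n_j$ this follows by averaging over the $n_j$-subsets of its light indices, and otherwise it is trivial. There are at most $hN_j/4$ heavy indices. Summing over the cells gives $1-h\ge2q\beta(1-h/2)$, and therefore

$$
\beta\le\frac{1-h/2}{2q}.
$$

Choosing a minimizing codeword at every node yields

$$
v(Q)\le RP-\frac1{4q}E_Q[\text{number of heavy indices on the scenario}].
$$

A scenario without a heavy index has $Q$-probability at most $\prod_j(4/N_j)$. If $Q$ is supported on at most $\frac12\prod_j(N_j/4)$ scenarios, the expectation above is thus at least $1/2$. Then $v(Q)\le RP-1/(8q)$.

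Finally, $\prod_jN_j=\Omega(p^rR^{(H^2-1)/2})$. Choose $\sqrt R=\Theta(1/\varepsilon)$ so that the scaled gap is at least $\varepsilon$. □

## 5 Scenario Complexity

We now allow any method. The tree, its probabilities and the sets $Z_t,X_t$ are known. A *query* names a scenario and reveals the cost functions of all nodes on it. Queries may be adaptive and randomized, and computation is free. The algorithm constructed below uses the probabilities only for conditional sampling.

**Theorem 5.1** *Fix $H\ge2$. Let $p\ge1$, and let $\varepsilon>0$ be sufficiently small in terms of $H$. The number of queries needed to estimate $RP$ within $\varepsilon$, with probability $2/3$ on every instance satisfying (A1)–(A3), is*

$$
\Theta\big(p^{H-1}\varepsilon^{-(H^2-H+1)}\big).
$$

*The lower bound holds for mixed-integer linear programs with binary variables only in the last stage. It also holds for finding a decision $y$ with $F(y)\le RP+\varepsilon$. For $H\ge3$, the upper bound holds for that task as well.*

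*Proof* Steps (i) and (ii) prove the upper bound. Steps (iii) and (iv) prove the lower bound.

(i) *A list containing a good decision.* First consider a program without integer variables that satisfies (A1) and (A2). Fix a node of height $j\ge1$ and an incoming state, and write $c,U,V$ for the corresponding quantities. Sample a tree with $R$ children per vertex, giving each vertex its own decision. Let $\widehat V$ be its optimal value. Let $\hat x$ be the optimal top decision after $R^{-1/2}\|x\|^2$ is added to the top cost. We claim that

$$
V\le E[c(\hat x)+U(\hat x)]\le E\widehat V+2j/\sqrt R\le V+2j/\sqrt R.\tag{15}
$$

The outer inequalities are clear. The sampled cost-to-go functions $f_1,\dots,f_R$ of the children are independent, identically distributed, convex and 1-Lipschitz. Their mean $\bar f$ is at least $U-2(j-1)/\sqrt R$, trivially for $j=1$ and by induction otherwise.

By strong convexity, replacing one $f_i$ with an independent copy moves $\hat x$ by at most $R^{-1/2}$. Exchanging $f_i$ with that copy gives $E\bar f(\hat x)\le Ef_i(\hat x)+R^{-1/2}$. The added term costs at most another $R^{-1/2}$. This proves (15).

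Return to the mixed-integer program, at a node $\ell$ with incoming decision $y^-$. For every feasible assignment of integer decisions to the sampled vertices, record the top integer decision and the corresponding $\hat x$. The resulting list has at most $2^{2pR^j}$ entries.

One assignment agrees with a fixed optimal policy. Freezing the integer decisions of that policy gives a convex program satisfying (A1) and (A2), with the same optimal value and a cost-to-go no smaller than the original one. By (15), the best entry of the list has expected excess cost at most $2j/\sqrt R$.

Let $0<\delta\le1/2$. Take $R=\Theta(\delta^{-2})$ and unite $O(\log(1/\delta))$ independent lists. By Markov's inequality, the union contains a $\delta$-optimal decision with probability at least $1-\delta^2$. It has at most $e^K$ entries, where $K=\Theta(p\delta^{-2j})$. It uses $O(\delta^{-2j}\log(1/\delta))$ queries, and these do not depend on $y^-$.

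(ii) *The estimator.* We prove the following by induction on $j\ge1$. A single sample of $O(p^j\delta^{-(j^2+j+1)})$ scenarios yields an estimate of $V_\ell(y^-)$ for every $y^-$, each with mean square error at most $\delta^2$. The root is included: after subtracting $\min c_0$, we may assume $RP\in[0,1]$.

For $j=1$, use the value of a sampled group of size $k=\Theta(p/\delta^3)$. Corollary 3.1 bounds its bias. Its variance is at most $1/k$ by the Efron–Stein inequality.

Let $j\ge2$ and $\delta=2^{-n}$. For a random child, let $\widetilde V_i(y)$ be the estimate of accuracy $2^{-i}$, with $\widetilde V_0=0$. The differences $D_i(y)=\widetilde V_i(y)-\widetilde V_{i-1}(y)$, with both terms taken at the same child, satisfy

$$
ED_i(y)^2\le9\cdot4^{-i},\qquad\Big|\sum_{i=1}^nED_i(y)-U_\ell(y)\Big|\le\delta.
$$

Estimate $ED_i(y)$ by the median of $O(K)$ independent batch means, each of size $O(2^{5(n-i)/2})$. The same fresh sample serves every $y$. By the Chebyshev and Hoeffding inequalities, with probability at least $1-\delta^2$ the error is at most $\delta2^{(i-n)/4}$, simultaneously for all $i$ and all entries of the list.

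Minimize $c_\ell(y^-,y)$ plus the estimate of $U_\ell(y)$ over the list, and truncate the value to $[0,1]$. The mean square error is $O(\delta^2)$. The minimizer is $O(\delta)$-optimal with probability at least $1-2\delta^2$. Since $j^2-j+1\ge3$, the number of queries is

$$
O\Big(K\sum_{i=1}^n2^{5(n-i)/2}\,p^{j-1}2^{i(j^2-j+1)}\Big)=O\big(p^j\delta^{-(j^2+j+1)}\big).
$$

Rescaling $\delta$ completes the induction. Taking $j=H-1$ and applying Chebyshev's inequality proves the upper bounds.

(iii) *Hard instances.* Use the tests of Section 4, with codes of size $M_j=\lceil e^{d_j/8}\rceil$. After $a_j$ is chosen, an independent uniform index $i_j\le N$ is drawn, where $N$ will be very large.

A *position* of height $j$ is a sequence $(w_r,i_r,\dots,w_{j+1},i_{j+1})$ of codewords and indices. Each position is *good* or *bad*. Put $\beta_1=\gamma/(8r)$, and $\beta_j=1/2$ for $j\ge2$. Given the type of the empty position, the other types are generated as follows:

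- At a bad position of height $j\ge1$, each successor $(w_j,i_j)$ is independently bad with probability $\beta_j$.
- At a good position the rule is the same, except that one uniformly chosen codeword, called *planted*, has only good successors.

At the last stage we charge

$$
\max\Big(1-2\sum_{j=1}^r\big(1-\langle w_j,a_j\rangle\big)\Big)_+.\tag{16}
$$

The maximum is over the bad positions of height $0$ that carry the indices of the scenario. An empty maximum is zero.

To make (16) a stage cost, each $a_j$ is handed down through further copies in $\operatorname{conv}\mathcal C_j$. A change by a vector $g$ is charged $2\max_{w\in\mathcal C_j}|\langle w,g\rangle|$. This is at least what the change can save in (16), so these copies may be taken exact.

If the empty position is good, playing the planted codewords shows that $RP=0$.

Take $N$ large. By Hoeffding's inequality and a union bound, the following holds with probability at least $0.99$: at every position of height $j\ge1$, every non-planted codeword has a fraction of bad successors between $\beta_j/2$ and $2\beta_j$. Fix such an instance and any policy. Let $\chi$ indicate that $(w(a_r),i_r,\dots,w(a_1),i_1)$ is bad. By (14), the charge (16) is at least $\chi\,(1-4\sum_j\theta(a_j))$. The index $i_1$ is drawn after all the $a_j$ are chosen, so

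$$
E\Big[4\chi\sum_j\theta(a_j)\Big]\le8\beta_1\sum_jE\theta(a_j)=\frac\gamma r\sum_jE\theta(a_j).
$$

By Lemma 4.1, the total expected cost is at least $E\chi$. If $w(a_r)$ is not planted, then $E\chi\ge\prod_j(\beta_j/2)\ge4^{-r}\beta_1$.

Choose $\sqrt R=\Theta(1/\varepsilon)$ so that $4^{-r}\beta_1$ exceeds $2\varepsilon$ after scaling. On these instances, estimating $RP$ determines the type of the empty position. When that type is good, an $\varepsilon$-optimal decision determines its planted codeword.

(iv) *Few queries determine neither.* Put

$$
k_1=\Big\lfloor\frac{d_1}{128\beta_1}\Big\rfloor,\qquad k_j=\Big\lfloor\frac{d_j}{64}\Big\rfloor k_{j-1},\qquad\eta=\frac1{10k_r},\qquad A_j=2e^{d_j/64}.
$$

Note that $k_r$, $1/\eta$ and $\ln M_j$ are bounded by polynomials in $d_1=pR$ that depend only on $H$.

Fix a position of height $j$ and a set $T$ of at most $k_j$ index sequences $(i_j,\dots,i_1)$. Observe the types of all positions of height $0$ below it whose indices lie in $T$. Let $\Lambda$ be the likelihood ratio of these data, good against bad. Then

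$$
\Lambda=\frac1{M_j}\sum_{w\in\mathcal C_j}L_w,
$$

where $L_w$ is the likelihood ratio for "$w$ is planted" against "$w$ is not planted". It depends only on the data below $w$. Let $f_j$ be the largest probability, over such $T$ and both types, that $\Lambda>1+\eta$ or that some $L_w>A_j$. With $f_0=0$, we claim that

$$
f_j\le M_jk_rf_{j-1}+\exp(-e^{d_1/16}).\tag{17}
$$

For $j=1$ we always have $L_w\le(1-\beta_1)^{-k_1}\le A_1$.

For $j\ge2$, the ratio $L_w$ is a product over the first indices that occur in $T$. Its factors are $2\Lambda'/(1+\Lambda')\le2$, where $\Lambda'$ is the likelihood ratio of the corresponding successor. At most $d_j/64$ indices begin more than $k_{j-1}$ sequences. Outside an event of probability at most $M_jk_rf_{j-1}$, all the other factors are at most $1+\eta$, for every $w$. In that case

$$
L_w\le2^{d_j/64}(1+\eta)^{k_r}\le A_j.
$$

Given the type and the planted codeword, if there is one, the variables $\min(L_w,A_j)$ are independent. All but at most one have mean at most 1. For large $R$, their average therefore has mean at most $1+A_j/M_j\le1+\eta/2$. By Hoeffding's inequality, it exceeds $1+\eta$ with probability at most

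$$
\exp\big(-M_j\eta^2/(2A_j^2)\big)\le\exp(-e^{d_1/16}).
$$

This proves (17). Iterating it gives $4^{rk_r+1}f_r\le0.01$ for large $R$.

Now consider an algorithm with at most $k_r$ queries, and fix its internal randomness. The draws of the tests carry no information about the types. By symmetry, we may assume that the algorithm numbers the indices at each node of the index tree in order of first use. Its final set $T$ is then one of at most $4^{rk_r+1}$ ordered trees.

Suppose the empty position is good. With probability at least $0.99$, we have $\Lambda\le1.1$ and $L_w\le A_r$ for all $w$ and all these sets at once. The likelihood ratios of an adaptive transcript are those of its final set $T$. Hence

$$
\Pr_{\rm good}(\text{answer good})\le1.1\Pr_{\rm bad}(\text{answer good})+0.01.
$$

Similarly, an output $\hat w$ equals the planted codeword with probability at most

$$
0.01+\frac1{M_r}\sum_wA_r\Pr_{\rm bad}(\hat w=w)=0.01+A_r/M_r.
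$$

Both inequalities survive averaging over the internal randomness. By (iii), they rule out success probability $2/3$ for either task. Finally,

$$
k_r=\Omega\big(p^rR^{(r^2+r+1)/2}\big)=\Omega\big(p^{H-1}\varepsilon^{-(H^2-H+1)}\big).\qquad\square
$$

For $H=2$, the exponents in Theorems 4.1 and 5.1 are both 3. For $H\ge3$, the necessary group size exceeds the scenario complexity by a factor of order $\varepsilon^{-(H-2)}$.

## 6 Using a Few Group Subproblems

Like $MEGS(k,R)$, the bound $MEAGS(b,R)$ refers to all groups. A decision of nearly the same quality can be obtained from logarithmically many sampled groups, by adding convex quadratic terms to the first-stage cost.

**Algorithm 1** Proximal group subproblems

**Require:** $b$ and $R$ satisfying (8), with $\delta:=(H-1)(H+38)/\sqrt R\le1$

1. Set $n=\lceil2\log_2(1/\delta)\rceil$ and $g_0(x)=\delta\|x\|^2$.
2. For $i=0,\dots,n$:
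   - Draw a fresh sampled tree and solve its group subproblem with first-stage cost $c_0+g_i$. Let $\hat y_i=(\hat z_i,\hat x_i)$ be the first-stage solution.
   - Set $g_{i+1}(x)=g_i(x)+2^i\delta\|x-\hat x_i\|^2$.
3. Return $\hat y_n$.

**Proposition 6.1** *Under (A1)–(A3), $EF(\hat y_n)\le RP+(n+3)\delta$.*

*Proof* Put $RP_i=\min(F+g_i)$ and condition on $g_i$. Lemma 3.3 gives a decision $\bar y=(\hat z_i,\bar x)$ with $EU_0(\bar y)\le EC+\delta$. Here $\bar x$ is a conditional mean of $\hat x_i$, given a variable that determines $\hat z_i$. The quadratic coefficient of $g_i$ is $2^i\delta$, so

$$
Eg_i(\hat x_i)=Eg_i(\bar x)+2^i\delta E\|\bar x-\hat x_i\|^2.
$$

The expected group value is at most $RP_i$. Therefore

$$
E\big[c_0(\hat y_i)+U_0(\bar y)+g_i(\bar x)+2^i\delta\|\bar x-\hat x_i\|^2\big]\le RP_i+\delta.\tag{18}
$$

By Jensen's inequality for $c_0$, the left side is at least $E\,RP_{i+1}$. Since $RP_0\le RP+\delta$, it follows that $E\,RP_n\le RP+(n+1)\delta$.

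For $i=n$, the Lipschitz property and the choice of $n$ give

$$
U_0(\hat y_n)\le U_0(\bar y)+\|\bar x-\hat x_n\|\le U_0(\bar y)+2^n\delta\|\bar x-\hat x_n\|^2+\delta.
$$

Since $g_n\ge0$, inequality (18) completes the proof. □

For $H=2$, Markov's inequality shows that Algorithm 1 finds an $\varepsilon$-optimal decision with probability $2/3$ from $O(p\varepsilon^{-3}\log^4(1/\varepsilon))$ scenarios. By Theorem 5.1, this is optimal up to the logarithmic factor.

## 7 Conclusions

Under (A1)–(A3), the number of scenarios needed to bound a multistage mixed-integer program is controlled by its integer variables, however many continuous variables it has. Reference scenarios acquire a second role: they identify the group solutions that can safely be averaged. The resulting upper bound meets the group lower bound within $\varepsilon$ at group size $O(p^{H-1}\varepsilon^{-(H^2-1)})$, which is the best possible order for fixed $H$.

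Integer recourse has a cost that no method avoids in high dimension. The worst-case scenario complexity is $\Theta(p^{H-1}\varepsilon^{-(H^2-H+1)})$, even when the binary variables appear only in the last stage. We have not optimized the dependence of the constants on $H$, and we have not tested the procedures numerically.
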